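\documentclass[aps,prl,a4paper,twocolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\ssection}[1]{\emph{#1.---}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}
\title{Overlaps are optimal: sharp asymptotic limits of quantum fingerprinting\\ for averages and equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two parties who share neither randomness nor entanglement send $q_A$ and $q_B$ qubits to a referee, who has to compare their $n$-letter strings. Fingerprinting protocols do this by encoding the strings in pure states and estimating an overlap. We prove that for two basic tasks no other encoding or measurement does better at leading order. The first is to estimate $\frac1n\sum_i h(x_i,y_i)$ for any fixed non-additive function $h$ on finite alphabets. For messages of comparable size and $\log n\ll q_A+q_B\ll n$, the minimax mean square error is asymptotic to $\frac{\gamma^2}{4}\big(\frac1{q_A}+\frac1{q_B}\big)\log_2\frac{n}{q_A+q_B}$, where $\gamma$ is a factorization norm of $h$. The second is to test equality of $n$-bit strings with error $2^{-L}$. For $1\ll L\ll n$ this takes $(1+o(1))L\log_2(n/L)$ qubits, which settles a question of Lalonde, Mande and de Wolf. We also find the order of the cost of the gap Hamming problem for relative gaps $n^{-1/2}\ll\Delta\ll1$.
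\end{abstract}
\maketitle

\ssection{Introduction}
The overlap of two quantum states can reveal a relation between two data sets that are far too large to be read from the states themselves. Quantum fingerprinting is built on this fact. Two distant senders, Alice and Bob, let a referee decide whether their $n$-bit strings agree by sending $O(\log n)$ qubits~\cite{BCWW}, whereas classical senders without shared randomness need $\Omega(\sqrt n)$ bits~\cite{NS}. The same method estimates distances and inner products~\cite{Yao,GKW,KDK}, and it can be implemented with coherent light~\cite{AL,KDK}.

A protocol of this kind involves two choices: how to encode and how to measure. Fanizza \emph{et al.}~\cite{Fanizza} optimized the measurement when the messages are copies of two pure states, and showed that a collective measurement outperforms repeated swap tests. This leaves the encoding. A sender who knows her data could prepare a mixed state, a squeezed state or a codeword entangled across her whole message. Could one of these be more useful to the referee than many excitations of a single fingerprint? In this article we prove that, at leading order, the answer is negative for estimating an average of a fixed function of the two strings and for testing equality with small error.

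Earlier optimality results for these tasks restrict the protocol. Gavinsky, Kempe and de Wolf~\cite{GKW} characterized repeated swap tests in terms of margins. They also gave functions for which swap tests are exponentially worse than other protocols, so the optimality of overlaps cannot be taken for granted. Lovitz and L\"utkenhaus~\cite{LL} found the best one-sided equality test for a given encoding. For arbitrary encodings, the lower bounds we know for our tasks come from one-way communication. In that model the costs of length and of accuracy \emph{add}: equality with error $\delta$ takes $O(\log n+\log\frac1\delta)$ qubits~\cite{LMW}, and an average can be estimated to accuracy $\Delta$ with $O(\log n+\Delta^{-2})$ bits by sampling~\cite{Newman}. In fingerprinting the two costs \emph{multiply}. Lalonde, Mande and de Wolf~\cite{LMW} pointed out this gap for equality and left the true cost open. Lower bounds specific to unentangled simultaneous messages are known in other settings: relations~\cite{GKRW}, three or more senders~\cite{GIW,MRV}, and the limit of many instances of a fixed function~\cite{Suruga}. We show that the product is unavoidable and compute its coefficient.

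\ssection{Figure of merit}
Alice holds $x\in\cU^n$ and Bob holds $y\in\cW^n$, where $\cU$ and $\cW$ are finite alphabets. They send arbitrary states $\rho_x$ and $\sigma_y$ of $q_A$ and $q_B$ qubits, and we write $q=q_A+q_B$. They share no randomness and no entanglement, so the referee receives $\rho_x\otimes\sigma_y$. Given $h:\cU\times\cW\to\R$, he applies a POVM $\{E_o\}$ and announces an estimate $\hat H(o)$ of
\begin{equation}
H(x,y)=\frac1n\sum_{i=1}^n h(x_i,y_i).
\end{equation}
Hamming distances, inner products and all other linear statistics of the joint histogram have this form. The performance is measured by the worst-case mean square error (MSE)
\begin{equation}
v=\max_{x,y}\sum_o\big(\hat H(o)-H(x,y)\big)^2\Tr[E_o\,\rho_x\otimes\sigma_y].
\end{equation}
We call $v_{\rm op}$ its infimum over encodings, measurements and estimators. Throughout, $\log$ is in base two and $a\ll b$ means $a/b\to0$.

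The error will depend on $h$ through a single number. Let $\gamma(h)$ be the smallest $\gamma\ge0$ such that
\begin{equation}\label{eq:gamma}
h(u,w)=h_1(u)+h_2(w)+\gamma\braket{\xi_u}{\zeta_w}
\end{equation}
for some functions $h_1,h_2$ and real unit vectors $\xi_u,\zeta_w$. This is the factorization norm $\gamma_2$~\cite{LS}, taken modulo additive functions. If $\gamma(h)=0$, the histograms of $x$ and $y$ determine $H$, and $O(\log n)$ bits suffice.

\ssection{Estimation of averages}
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $h$ with $\gamma(h)>0$. Let $n\to\infty$ with $\log n\ll q\ll n$ and $q_A=\Theta(q_B)$. Then
\begin{equation}\label{eq:main}
v_{\rm op}=(1+o(1))\,\frac{\gamma(h)^2}{4}\Big(\frac1{q_A}+\frac1{q_B}\Big)\log\frac nq .
\end{equation}
\end{theorem}

To read this formula, set
\begin{equation}\label{eq:NM}
N=\frac{q_A}{\log(n/q)},\qquad M=\frac{q_B}{\log(n/q)} .
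\end{equation}
At leading order, these are the numbers of copies of a $\Theta(n)$-dimensional pure state that fit in the two messages after compression to the symmetric subspace. Equation~\eqref{eq:main} becomes $v_{\rm op}\simeq\frac{\gamma^2}{4}(\frac1N+\frac1M)$.

The optimal protocol estimates an overlap. The fingerprints $\ket{\psi_x}=n^{-1/2}\sum_i\ket i\ket{\xi_{x_i}}$ and $\ket{\phi_y}=n^{-1/2}\sum_i\ket i\ket{\zeta_{y_i}}$ are sent as coherent states with about $N$ and $M$ photons. The referee mixes them on a beam splitter and counts photons. This combines known constructions~\cite{GKW,AL,KDK}; the new part of Theorem~\ref{thm:main} is the converse.

The converse is proved in the supplemental material (SM), in three steps. First, we show that a coherence between two eigenvectors of the average message, with eigenvalue ratio $r\ll1$, costs $\log(1/r)$ qubits per unit of signal. Second, we show that a coherence with $r$ well above $q/n$ is useful only along a small fraction of the directions in which $x$ and $y$ can be correlated. Once these directions are removed, the quantum Fisher information (QFI) for the correlation is at most about $4NM/(N+M)$. Third, we find independent input distributions at which the bias of the estimator cannot cancel its response to the remaining directions. The Cram\'er--Rao argument then gives Eq.~\eqref{eq:main}.

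Communication constraints have been related to estimation error and Fisher information in classical statistics~\cite{HLPS,BHO}. There the samples are independent draws, and the parties can simply agree on which ones to use. For worst-case strings they can do this with shared randomness, which gives $v=O(1/q)$. The factor $\log(n/q)$ is the price of not having it.

\ssection{Overlaps of known states}
Theorem~\ref{thm:main} limits overlap estimation itself, even if the senders have full classical descriptions of their states.

\begin{theorem}\label{thm:overlap}
Let $d\to\infty$ with $\log d\ll q\ll d$ and $q_A=\Theta(q_B)$. If the inputs are unit vectors $\psi,\phi\in\R^d$, the minimax MSE for $\braket\psi\phi$ is
\begin{equation}\label{eq:overlap}
(1+o(1))\,\frac14\Big(\frac1{q_A}+\frac1{q_B}\Big)\log\frac dq .
\end{equation}
If they are unit vectors in $\C^d$, the same expression is a lower bound on the minimax MSE for $|\braket\psi\phi|$ and for the angle $\arccos|\braket\psi\phi|$.
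\end{theorem}

For $N=M$ copies, the collective measurement of Ref.~\cite{Fanizza} estimates a fixed squared overlap $0<c<1$ with MSE $\simeq2c(1-c)/N$. By error propagation this corresponds to $1/(2N)$ for the angle, for every such $c$. Equation~\eqref{eq:overlap} gives the same number when each message has room for $N$ copies. Hence no encoding of that size improves on this value uniformly over pairs of states.

The method also applies to decision problems. In the gap Hamming problem, $x,y\in\{\pm1\}^n$ satisfy $|x\cdot y|\ge\Delta n$, and the referee must find the sign of $x\cdot y$ with probability at least $2/3$.

\begin{theorem}\label{thm:gap}
For $n^{-1/2}\ll\Delta\ll1$, the least number of qubits that solves the gap Hamming problem is $q=\Theta\big(\Delta^{-2}\log(\Delta^2n)\big)$.
\end{theorem}

\ssection{Equality with small error}
We now turn from typical errors to rare ones. Let $Q(n,\delta)$ be the least $q$ for which the referee can decide whether $x=y$, for all $x,y\in\{0,1\}^n$, with error probability at most $\delta$.

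\begin{theorem}\label{thm:eq}
Let $L=\log(1/\delta)$. If $1\ll L\ll n$, then
\begin{equation}\label{eq:eq}
Q(n,\delta)=(1+o(1))\,L\log\frac nL .
\end{equation}
Moreover, for all $0<L\le n$, a protocol that accepts equal strings with probability at least $1-\alpha$, and unequal strings with probability at most $\delta$, has
\begin{equation}\label{eq:eqfinite}
q\ge\Big[(1-\alpha)L-\frac32\Big]\Big\lfloor\log\frac nL\Big\rfloor .
\end{equation}
\end{theorem}

The lower bound comes from a doubling argument. Consider $2r$ copies of the pair of messages for one random string, divided in two halves. By running the protocol across the halves, one distinguishes this state from two independent halves, with an exponent of about $2rL$. The halves therefore have at least that much mutual information. So the entropy per copy falls by about $L$ each time the number of copies doubles. It starts at no more than $q$, it cannot become negative, and we can double $\lfloor\log(n/L)\rfloor$ times.

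\begin{table}[t]
\begin{tabular}{|l|c|c|}
\hline
Task & Target & Total qubits\\ \hline\hline
Average of $h$ & MSE $v$ & $\simeq\frac{\gamma^2}{v}\log(nv)$\\ \hline
Gap Hamming & gap $\Delta$ & $\Theta\big(\Delta^{-2}\log(\Delta^2n)\big)$\\ \hline
Equality & error $2^{-L}$ & $\simeq L\log(n/L)$\\ \hline
\end{tabular}
\caption{Least communication over all encodings and measurements, without shared randomness or entanglement. In the first row $h$ is fixed with $\gamma>0$, $q_A=q_B$, and $1/n\ll v\ll1$. The other rows hold for $n^{-1/2}\ll\Delta\ll1$ and $1\ll L\ll n$.}\label{tab}
\end{table}

\ssection{Comparison of strategies}
Table~\ref{tab} collects the costs. Equation~\eqref{eq:eq} is attained by sending $N\simeq L/2$ copies of a fingerprint from each side and projecting all $2N$ copies on their symmetric subspace. This is the permutation test of Ref.~\cite{BCWW}, and also the top outcome of the measurement of Ref.~\cite{Fanizza}. In contrast, $N$ swap tests all pass with probability at least $2^{-N}$, so they need twice as many copies. Theorem~\ref{thm:eq} shows that after this factor of two there is nothing more to gain at leading order. This includes protocols with two-sided error, mixed states, or different encodings and message sizes for the two senders.

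\ssection{Conclusions}
We have determined the leading-order cost of estimating averages and of testing equality with small error from two independently prepared quantum messages. In both cases an overlap measurement on fingerprints attains it. Theorem~\ref{thm:main} keeps $h$ fixed and the message sizes comparable. Finding the sharp error when the alphabets grow with $n$, or when one message is much longer than the other, remains open.

\clearpage
\onecolumngrid
\appendix
\begin{center}\bf SUPPLEMENTAL MATERIAL\end{center}

\section{Entropies and the factorization norm}\label{sec:prelim}

We first fix notation and collect some standard tools. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of a matrix are the Hilbert--Schmidt and operator norms. The relative entropy is $D(\tau\|\rho)=\Tr[\tau(\ln\tau-\ln\rho)]$. Entropies are in nats, except in Sec.~\ref{sec:equality}. Sums over outcomes may be read as integrals, and estimates may be assumed to lie between the extreme values of $h$.

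Suppose that the letters $x_1,\dots,x_n$ are independent. Put $\rho=\E\rho_x$ and $\rho_{i,u}=\E[\rho_x|x_i=u]$. We will use the random-access-code inequality~\cite{Nayak,GKRW}
\begin{equation}\label{eq:rac}
\sum_i\E\,D(\rho_{i,x_i}\|\rho)=\sum_iI(x_i:A)\le I(x:A)\le q_A\ln2 ,
\end{equation}
where $A$ is Alice's message. The first inequality follows from the chain rule, because independence gives $I(x_i:A|x_{<i})=I(x_i:Ax_{<i})\ge I(x_i:A)$.

Let $\mu$ and $\nu$ be distributions of full support on $\cU$ and $\cW$. Removing the row and column means of $h$ and taking a singular value decomposition, we can write
\begin{equation}\label{eq:svd}
h(u,w)=h_1(u)+h_2(w)+\sum_{j=1}^m s_jf_j(u)g_j(w),\qquad s(\mu,\nu):=\sum_j s_j .
\end{equation}
Here $s_j>0$, the $f_j$ are real, orthonormal and of mean zero in $L^2(\mu)$, and the $g_j$ have the same properties in $L^2(\nu)$. The next lemma is a centred form of the known duality between $\gamma_2$ and weighted trace norms~\cite{LSS}.

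\begin{lemma}\label{lem:dual}
The supremum of $s(\mu,\nu)$ over distributions of full support is at least $\gamma(h)$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the convex set of Gram matrices of real vectors $\xi_u,\zeta_w$, of arbitrary lengths, for which $h(u,w)-\braket{\xi_u}{\zeta_w}$ is additive. Define $\Lambda=\frac12(\E_\mu\|\xi_u\|^2+\E_\nu\|\zeta_w\|^2)$. It is linear in the Gram matrix and in the pair $(\mu,\nu)$.

Using two new orthogonal directions, we can pad all $\xi_u$ to their maximal length, and likewise all $\zeta_w$, without changing $\braket{\xi_u}{\zeta_w}$. Hence $\gamma(h)\le\max_u\|\xi_u\|\max_w\|\zeta_w\|\le\max_{\mu,\nu}\Lambda$ for every element of $\mathcal G$. By the minimax theorem~\cite{Sion}, some $(\mu,\nu)$ has $\inf_{\mathcal G}\Lambda\ge\gamma(h)$.

Mix each of these distributions with the uniform one, with weight $\eps$ on the latter. The new distributions have full support and satisfy $\inf_{\mathcal G}\Lambda\ge(1-\eps)\gamma(h)$. For them, the vectors $\xi_u=(\sqrt{s_j}f_j(u))_j$ and $\zeta_w=(\sqrt{s_j}g_j(w))_j$ give an element of $\mathcal G$ with $\Lambda=s(\mu,\nu)$.
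\end{proof}

\section{Achievability with coherent fingerprints}\label{sec:upper}

Here we prove the upper bounds in Theorems~\ref{thm:main}--\ref{thm:gap}. Let $\psi,\phi\in\R^d$ be unit vectors. Alice and Bob prepare $d$-mode coherent states with amplitudes $\sqrt{N_0}\,\psi$ and $\sqrt{M_0}\,\phi$, where $N_0=\Theta(M_0)\to\infty$. The referee measures
\begin{equation}
T=\frac1{2\sqrt{N_0M_0}}\sum_{k=1}^d\big(\hat a_k^\dagger\hat b_k+\hat b_k^\dagger\hat a_k\big),
\end{equation}
which is proportional to the difference of the photon counts after a balanced beam splitter. After displacing both states to the vacuum, the sum becomes
\[
2\sqrt{N_0M_0}\braket\psi\phi+\sum_k\Big[\sqrt{M_0}\,\phi_k(\hat a_k+\hat a_k^\dagger)+\sqrt{N_0}\,\psi_k(\hat b_k+\hat b_k^\dagger)\Big]+\sum_k\big(\hat a_k^\dagger\hat b_k+\hat b_k^\dagger\hat a_k\big).
\]
The last term annihilates the vacuum. Therefore
\begin{equation}\label{eq:coh}
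\langle T\rangle=\braket\psi\phi,\qquad \operatorname{Var}T=\frac14\Big(\frac1{N_0}+\frac1{M_0}\Big).
\end{equation}
Clipping the outcome to $[-1,1]$ does not increase the error.

To obtain a finite message, Alice sends the normalized projection of her state on at most $N_1=\lceil N_0+N_0^{2/3}\rceil$ photons, and Bob does likewise. By the Poisson tail bound, this changes the joint state in trace norm, and hence the clipped MSE, by $e^{-\Omega(N_0^{1/3})}=o(1/N_0)$. For $N_0\ll d$, the number of qubits that Alice needs is
\begin{equation}\label{eq:size}
\Big\lceil\log\binom{d+N_1}{N_1}\Big\rceil\le(1+o(1))\,N_0\log\frac d{N_0}.
\end{equation}

For Theorem~\ref{thm:main}, use the fingerprints $\psi_x,\phi_y$ of the main text, for which $d=\Theta(n)$. The senders also transmit their histograms, at a cost of $O(\log n)=o(q)$ bits. By Eq.~\eqref{eq:gamma}, $H(x,y)$ is then a known number plus $\gamma\braket{\psi_x}{\phi_y}$. For fixed $\eps>0$, take $N_0=(1-\eps)N$ and $M_0=(1-\eps)M$, with $N,M$ as in Eq.~\eqref{eq:NM}. Since $\log(d/N_0)\sim\log(n/q)$, the messages fit for large $n$. Equation~\eqref{eq:coh} and $\eps\to0$ give the upper bound in Eq.~\eqref{eq:main}. The same argument without histograms gives the upper bound for real vectors in Theorem~\ref{thm:overlap}.

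For Theorem~\ref{thm:gap}, take $\psi=x/\sqrt n$, $\phi=y/\sqrt n$ and $N_0=M_0=3/\Delta^2$. By Chebyshev's inequality the sign of the outcome is wrong with probability at most $1/6+o(1)$. By Eq.~\eqref{eq:size} the cost is $O(\Delta^{-2}\log(\Delta^2n))$.

\section{Entropy cost of a coherence}\label{sec:entropy}

This section contains the inequality that produces the logarithm in Eq.~\eqref{eq:main}. For a sharp result, the constant $C$ below must appear only inside the logarithm.

\begin{lemma}\label{lem:entropy}
Let $\rho=\sum_a\lambda_a|a\rangle\langle a|$ be a state of full rank, and let $\tau$ be a state with $\tau\le C\rho$. Let $K=\tau-\rho$, $0<\eps\le1/10$ and $t_0=\eps^2/C^2$. Then
\begin{equation}\label{eq:entropy}
\sum_{a,b}\frac{|K_{ab}|^2}{\lambda_b}\ln\Big(1+t_0\frac{\lambda_b}{\lambda_a}\Big)\le(1+3\eps)\,D(\tau\|\rho).
\end{equation}
\end{lemma}
\begin{proof}
Write $D=D(\tau\|\rho)$ and $\tau=\sum_lp_l|\tau_l\rangle\langle\tau_l|$. For $t>0$ define
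\begin{equation}\label{eq:Psi}
\Psi(t)=\max_Z\Big\{2\operatorname{Re}\Tr[Z^\dagger K]-\|\sqrt\rho Z\|_2^2-t\|Z\sqrt\tau\|_2^2\Big\}=\sum_{a,l}|\braket a{\tau_l}|^2\frac{(p_l-\lambda_a)^2}{\lambda_a+tp_l}.
\end{equation}
The second expression follows by maximizing over each entry $\langle a|Z|\tau_l\rangle$. For scalars,
\[
\int_0^\infty\frac{(p-\lambda)^2}{\lambda+tp}\,\frac{dt}{(1+t)^2}=p\ln\frac p\lambda-p+\lambda\ge(\sqrt p-\sqrt\lambda)^2 .
\]
Summing with the weights $|\braket a{\tau_l}|^2$ gives
\begin{equation}\label{eq:LR}
D=\int_0^\infty\frac{\Psi(t)\,dt}{(1+t)^2},\qquad \|\sqrt\tau-\sqrt\rho\|_2^2\le D .
\end{equation}
The first relation is the integral representation used by Lesniewski and Ruskai~\cite{LR}.

In Eq.~\eqref{eq:Psi} we use the trial matrix
\[
Z=\int_0^\infty e^{-\theta\rho}Ke^{-t\theta\rho}\,d\theta,\qquad Z_{ab}=\frac{K_{ab}}{\lambda_a+t\lambda_b}.
\]
It satisfies
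\[
\Tr[Z^\dagger K]=\|\sqrt\rho Z\|_2^2+t\|Z\sqrt\rho\|_2^2=\sum_{a,b}\frac{|K_{ab}|^2}{\lambda_a+t\lambda_b}=:\Psi_0(t).
\]
Since $0\le\tau\le C\rho$ and $C\ge1$, we have $K=\sqrt\rho K_0\sqrt\rho$ with $\|K_0\|_\infty\le C$. For unit vectors $\chi,\chi'$, the Cauchy--Schwarz inequality gives
\[
|\langle\chi|Z|\chi'\rangle|\le C\Big(\int_0^\infty\|\sqrt\rho\,e^{-\theta\rho}\chi\|^2d\theta\Big)^{1/2}\Big(\int_0^\infty\|\sqrt\rho\,e^{-t\theta\rho}\chi'\|^2d\theta\Big)^{1/2}=\frac C{2\sqrt t}.
\]
Together with Eq.~\eqref{eq:LR}, this implies
\[
t\|Z\sqrt\tau\|_2^2\le(1+\eps)t\|Z\sqrt\rho\|_2^2+\Big(1+\frac1\eps\Big)t\|Z\|_\infty^2\|\sqrt\tau-\sqrt\rho\|_2^2\le(1+\eps)t\|Z\sqrt\rho\|_2^2+\frac{C^2D}{2\eps}.
\]
Hence $\Psi(t)\ge(1-\eps)\Psi_0(t)-C^2D/(2\eps)$. As $\Psi\ge0$, Eq.~\eqref{eq:LR} yields
\[
(1+t_0)^2D\ge\int_0^{t_0}\Psi(t)\,dt\ge(1-\eps)\int_0^{t_0}\Psi_0(t)\,dt-\frac\eps2D .
\]
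The last integral is the left side of Eq.~\eqref{eq:entropy}. Finally, $(1+t_0)^2+\eps/2\le1+\eps$ and $(1+\eps)/(1-\eps)\le1+3\eps$.
\end{proof}

\section{Fisher information of two independent messages}\label{sec:fisher}

We now bound the response of the referee's state to a weak correlation between the inputs. Fix $\mu,\nu,f_j,g_j$ as in Eq.~\eqref{eq:svd}, and let $p_*$ be the smallest entry of $\mu$ and $\nu$. For $X,Y\in\R^{n\times m}$ put
\begin{equation}
\mu_i(u)=\mu(u)\Big(1+\sum_jX_{ij}f_j(u)\Big),\qquad \nu_i(w)=\nu(w)\Big(1+\sum_jY_{ij}g_j(w)\Big).
\end{equation}
We call $(X,Y)$ \emph{admissible} if all these numbers are nonnegative. Then $\mu_i$ and $\nu_i$ are probability distributions, with $\E_{\mu_i}f_j=X_{ij}$ and $\E_{\nu_i}g_j=Y_{ij}$. In particular, the admissible set is compact. Draw all letters $x_i\sim\mu_i$ and $y_i\sim\nu_i$ independently, and let $\rho=\rho(X)=\E\rho_x$ and $\sigma=\sigma(Y)=\E\sigma_y$. These are polynomials, affine in each single variable.

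Fix $0<\eps\le1/10$. Position $i$ is \emph{good} if $\mu_i\ge(1-\eps)\mu$ and $\nu_i\ge(1-\eps)\nu$. Orthonormality gives $\sum_jf_j(u)^2\le1/p_*$, and likewise for $g_j$. Hence
\begin{equation}\label{eq:bad}
\#\{i\text{ not good}\}\le\frac{\|X\|_2^2+\|Y\|_2^2}{\eps^2p_*}.
\end{equation}
Let $\cK$ be the set of pairs $k=(i,j)$ with $i$ good. For a real orthogonal projector $\Pi$ on $\R^\cK$, define
\begin{equation}
A_k=\frac{\partial\rho}{\partial X_k},\qquad B_k=\frac{\partial\sigma}{\partial Y_k},\qquad \Xi_\Pi=\sum_{k,l\in\cK}\Pi_{kl}\,A_k\otimes B_l .
\end{equation}
These operators are Hermitian and traceless.

\begin{proposition}\label{prop:fisher}
Let $n/q\to\infty$ with $q_A=\Theta(q_B)$, and let $N,M$ be as in Eq.~\eqref{eq:NM}. For all encodings and all admissible $(X,Y)$, there is a real orthogonal projector $\Pi$ with $\dim\ker\Pi\le\eps n$ such that every Hermitian $S$ satisfies
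\begin{equation}\label{eq:fisher}
\big(\Tr[S\,\Xi_\Pi]\big)^2\le\big(1+7\eps+o(1)\big)\frac{4NM}{N+M}\,\Tr[S^2\,\rho\otimes\sigma].
\end{equation}
The term $o(1)$ is uniform in the encodings, in $(X,Y)$ and in $S$.
\end{proposition}

\begin{proof}
Implied constants may depend on $\eps$, on $p_*$ and on the bounds on $q_A/q_B$. For good $i$ we have $\rho_{i,u}\le\rho/\mu_i(u)\le C\rho$ with $C=2/p_*$, and
\begin{equation}\label{eq:Ak}
A_{(i,j)}=\sum_u\mu(u)f_j(u)\,\rho_{i,u}=\sum_u\mu(u)f_j(u)\,(\rho_{i,u}-\rho).
\end{equation}
All these operators live on the support of $\rho$, to which we restrict. Order the eigenvalues of $\rho$ as $\lambda_1\ge\lambda_2\ge\dots>0$. To each pair $e=(a,b)$ with $a\ge b$ we associate a ratio and a vector in $\C^\cK$:
\begin{equation}
r_e=\frac{\lambda_a}{\lambda_b}\in(0,1],\qquad \alpha_e=\Big(\frac{\langle a|A_k|b\rangle}{\sqrt{\lambda_b}}\Big)_{k\in\cK}.
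\end{equation}
Define $r'_{e'}$ and $\beta_{e'}$ in the same way from $B_k$ and the eigenvalues $\lambda'$ of $\sigma$.

\emph{Two constraints on each message.} We claim that
\begin{align}
\sum_e\frac{\alpha_e\alpha_e^\dagger}{r_e}&\le\frac{I}{1-\eps},\label{eq:bessel}\\
\sum_e\|\alpha_e\|^2\ln\Big(1+\frac{t_0}{r_e}\Big)&\le\frac{1+3\eps}{1-\eps}\,q_A\ln2,\label{eq:budget}
\end{align}
where $t_0=\eps^2/C^2$. The same bounds hold for Bob, with $q_B$.

For Eq.~\eqref{eq:bessel}, take $\chi\in\C^\cK$ and put $W=\sum_k\chi_kA_k$. Then $W=\E[f(x)\rho_x]$, where
\[
f(x)=\sum_{(i,j)\in\cK}\chi_{ij}f_j(x_i)\frac{\mu(x_i)}{\mu_i(x_i)} .
\]
The contributions of different positions are independent and have mean zero, so $\E|f|^2\le\|\chi\|^2/(1-\eps)$. Let $Z=W^\dagger\rho^{-1}$. Since $|\Tr[Z\rho_x]|^2\le\Tr[Z\rho_xZ^\dagger]$, we have
\[
\Tr[W^\dagger\rho^{-1}W]=\E\big[f(x)\Tr[Z\rho_x]\big]\le\big(\E|f|^2\big)^{1/2}\big(\Tr[Z\rho Z^\dagger]\big)^{1/2}.
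\]
The last trace equals the left side. Therefore $\sum_{a,b}|W_{ab}|^2/\lambda_a\le\E|f|^2$. Keeping only $a\ge b$ gives $\sum_e|\chi^T\alpha_e|^2/r_e\le\|\chi\|^2/(1-\eps)$, as claimed.

For Eq.~\eqref{eq:budget}, apply Bessel's inequality in $L^2(\mu)$ to Eq.~\eqref{eq:Ak}:
\[
\sum_j|\langle a|A_{(i,j)}|b\rangle|^2\le\frac1{1-\eps}\sum_u\mu_i(u)\,|\langle a|\rho_{i,u}-\rho|b\rangle|^2 .
\]
Multiply by $\lambda_b^{-1}\ln(1+t_0\lambda_b/\lambda_a)$, and sum over $a\ge b$ and good $i$. Lemma~\ref{lem:entropy} with $\tau=\rho_{i,u}$, followed by Eq.~\eqref{eq:rac}, gives the claim.

\emph{Choice of the projector.} Let $G=\sum_e\alpha_e\alpha_e^\dagger$ and $G'=\sum_{e'}\beta_{e'}\beta_{e'}^\dagger$. Since $r_e\le1$, Eq.~\eqref{eq:budget} shows that both have trace $O(q)$. The matrix $R=G'+\overline{G'}$ is real, symmetric and positive semidefinite. Let $\Pi$ be its spectral projector on the eigenvalues that are at most $\Tr R/(\eps n)$. Then $\dim\ker\Pi\le\eps n$, and $G'\le R$ gives $\|\Pi G'\Pi\|_\infty=O(q/n)$. Consequently
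\begin{equation}\label{eq:small}
\sum_{e,e'}|\alpha_e^T\Pi\beta_{e'}|^2+\sum_{e,e'}|\alpha_e^\dagger\Pi\beta_{e'}|^2\le2\|\Pi G'\Pi\|_\infty\Tr G=O(q^2/n).
\end{equation}

\emph{The QFI.} By Cauchy--Schwarz in the eigenbasis of $\rho\otimes\sigma$, we have $(\Tr[S\Xi_\Pi])^2\le F\Tr[S^2\rho\otimes\sigma]$, where
\[
F=\sum_{a,b,a',b'}\frac{2\,|\langle aa'|\Xi_\Pi|bb'\rangle|^2}{\lambda_a\lambda'_{a'}+\lambda_b\lambda'_{b'}}
\]
is the QFI in the direction $\Xi_\Pi$~\cite{Helstrom}. Each pair $e=(a,b)$, $e'=(a',b')$ accounts for at most four terms of this sum, obtained by exchanging $a\leftrightarrow b$, $a'\leftrightarrow b'$, both or neither. Exchanging both or neither gives $2|\alpha_e^T\Pi\beta_{e'}|^2/(1+r_er'_{e'})$. Exchanging just one gives $2|\alpha_e^\dagger\Pi\beta_{e'}|^2/(r_e+r'_{e'})$, because $A_k,B_k$ are Hermitian and $\Pi$ is real. Thus
\begin{equation}\label{eq:Fsplit}
F\le4\sum_{e,e'}|\alpha_e^T\Pi\beta_{e'}|^2+4\sum_{e,e'}\frac{|\alpha_e^\dagger\Pi\beta_{e'}|^2}{r_e+r'_{e'}} .
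\end{equation}

Put $\ell=\ln(n/q)$ and $r_0=\ell^2q/n$, so that $r_0\to0$. By Eq.~\eqref{eq:small}, the first sum and the terms of the second sum with $\max(r_e,r'_{e'})>r_0$ contribute $O(q^2/(nr_0))=O(q/\ell^2)$ in total. This is negligible compared with $NM/(N+M)=\Theta(q/\ell)$.

In the remaining terms both ratios are at most $r_0$. Since $\ln(1+t_0/r_0)=(1+o(1))\ell$, Eq.~\eqref{eq:budget} gives
\[
W_A:=\sum_{r_e\le r_0}\|\alpha_e\|^2\le\Big(\frac{1+3\eps}{1-\eps}+o(1)\Big)N,\qquad
W_B:=\sum_{r'_{e'}\le r_0}\|\beta_{e'}\|^2\le\Big(\frac{1+3\eps}{1-\eps}+o(1)\Big)M .
\]
For every $\theta\in[0,1]$,
\[
\frac1{r+r'}\le\frac{\theta^2}{r'}+\frac{(1-\theta)^2}{r}.
\]
Insert this in Eq.~\eqref{eq:Fsplit}. In the first part, sum over $e'$ using Bob's version of Eq.~\eqref{eq:bessel}. In the second part, sum over $e$ using Alice's. The remaining terms then contribute at most
\[
\frac4{1-\eps}\big[\theta^2W_A+(1-\theta)^2W_B\big].
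\]
For $\theta=M/(N+M)$ we have $\theta^2N+(1-\theta)^2M=NM/(N+M)$. Since $(1+3\eps)/(1-\eps)^2\le1+7\eps$, Eq.~\eqref{eq:fisher} follows.
\end{proof}

\section{Minimax mean square error}\label{sec:minimax}

In this section we pass from the QFI to the error of an arbitrary, possibly biased, estimator. With Lemma~\ref{lem:dual} and Sec.~\ref{sec:upper}, the following statement completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
Fix $\mu,\nu$ of full support and let $s=s(\mu,\nu)$. Under the assumptions of Theorem~\ref{thm:main}, every protocol has
\[
v\ge(1-o(1))\,v_0,\qquad v_0=\frac{s^2}4\Big(\frac1N+\frac1M\Big).
\]
\end{proposition}

The principle that a bounded bias cannot have an adverse derivative everywhere goes back to Hodges and Lehmann~\cite{HL}. We need a second-order version, valid at one point for all projectors at once, because the projector in Proposition~\ref{prop:fisher} depends on the point.

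\begin{proof}
We may assume $v\le v_0$. Since $q\gg\log n$, we have $\kappa:=v_0^{1/4}\to0$. Let $T=\sum_o\hat H(o)E_o$. For admissible $(X,Y)$, define
\[
\bar H(X,Y)=\E H(x,y),\qquad \cB(X,Y)=\Tr[T\rho(X)\otimes\sigma(Y)]-\bar H(X,Y).
\]
The function $\cB$ is an average of biases, so $|\cB|\le\sqrt v\le\kappa^2$. It is affine in each single variable. By Eq.~\eqref{eq:svd}, $\bar H$ is an affine function plus $\frac1n\sum_{i,j}s_jX_{ij}Y_{ij}$.

Let $(X,Y)$ minimize
\begin{equation}
\Phi=\cB+\frac\kappa{2n}\big(\|X\|_2^2+\|Y\|_2^2\big)
\end{equation}
over the admissible set. Comparison with the origin gives $\|X\|_2^2+\|Y\|_2^2\le4\kappa n$. Fix $0<\eps\le1/10$. By Eq.~\eqref{eq:bad}, all but $o(n)$ positions are good.

The variables at good positions can be perturbed in any direction without leaving the admissible set. The Hessian of $\Phi$ in these variables is therefore positive semidefinite. Denote its blocks by $\Phi_{XX}$, $\Phi_{XY}$ and $\Phi_{YY}$, and let $\Pi$ be the projector of Proposition~\ref{prop:fisher} at this point. Evaluate the Hessian on the vectors $(\chi,\chi)$, where $\chi$ runs over a real orthonormal basis of the range of $\Pi$. Summing gives
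\begin{equation}\label{eq:hessian}
0\le\Tr[\Pi\Phi_{XX}]+\Tr[\Pi\Phi_{YY}]+2\Tr[\Pi\Phi_{XY}]\le\Tr\Phi_{XX}+\Tr\Phi_{YY}+2\Tr[\Pi\Phi_{XY}].
\end{equation}
The second step uses $\Phi_{XX},\Phi_{YY}\ge0$. Every diagonal entry of these two blocks equals $\kappa/n$. Hence $\Tr[\Pi\Phi_{XY}]\ge-m\kappa$.

For $k=(i,j)$, the mixed block is $(\Phi_{XY})_{kl}=\Tr[T\,A_k\otimes B_l]-\delta_{kl}s_j/n$. The numbers $1-\Pi_{kk}$ are nonnegative and add up to at most $\eps n$, and $s_j\le s$. It follows that
\begin{equation}\label{eq:response}
\Tr[T\,\Xi_\Pi]\ge\frac1n\sum_{k=(i,j)\in\cK}\Pi_{kk}\,s_j-m\kappa\ge(1-\eps)s-o(1).
\end{equation}

Now take $S=T-\bar H(X,Y)I$. Since $\Xi_\Pi$ is traceless, $\Tr[S\Xi_\Pi]=\Tr[T\Xi_\Pi]$. Every POVM satisfies $S^2\le\sum_o(\hat H(o)-\bar H)^2E_o$. Also, $H(x,y)$ is an average of $n$ independent bounded variables. The triangle inequality in $L^2$ thus gives
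\[
\big(\Tr[S^2\rho\otimes\sigma]\big)^{1/2}\le\sqrt v+\frac{\max|h|}{\sqrt n}.
\]
Combining this with Eqs.~\eqref{eq:fisher} and~\eqref{eq:response}, we obtain
\[
\sqrt v+\frac{\max|h|}{\sqrt n}\ge\frac{1-\eps-o(1)}{\sqrt{1+7\eps}}\,\sqrt{v_0}.
\]
Since $q\ll n$, we have $1/n=o(v_0)$. Letting $n\to\infty$ and then $\eps\to0$ finishes the proof.
\end{proof}

\section{Overlaps and the gap Hamming problem}\label{sec:cor}

Here we prove the lower bounds in Theorems~\ref{thm:overlap} and~\ref{thm:gap}.

\emph{Overlaps.} For real vectors, restrict the inputs to $x/\sqrt d$ and $y/\sqrt d$ with $x,y\in\{\pm1\}^d$. This is the case $h(u,w)=uw$, for which uniform $\mu,\nu$ give $s=1$. Proposition~\ref{prop:lower} then gives Eq.~\eqref{eq:overlap} as a lower bound.

For the modulus, fix an alphabet of $k\ge2$ letters and let $n=\lfloor d/k\rfloor$. Restrict the inputs to $n^{-1/2}\sum_i\ket i\ket{x_i}$ and $n^{-1/2}\sum_i\ket i\ket{y_i}$. Their inner product is nonnegative and equals $H(x,y)$ for $h(u,w)=\delta_{uw}$. For uniform $\mu,\nu$, Eq.~\eqref{eq:svd} has $k-1$ singular values equal to $1/k$, so $s=1-1/k$. Apply Proposition~\ref{prop:lower}, note that $\log(n/q)\sim\log(d/q)$, and let $k\to\infty$ after $d\to\infty$. The bound for the angle follows because the cosine is $1$-Lipschitz. \qed

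\emph{Gap Hamming.} By padding the shorter message, which at most doubles $q$, we may assume $q_A=q_B$. We may also assume $q\le\Delta^{-2}\log(\Delta^2n)$, since otherwise there is nothing to prove. Then $n/q\to\infty$ and $\log(n/q)\ge(1-o(1))\log(\Delta^2n)$.

Take $\mu,\nu$ uniform on $\{\pm1\}$, $m=1$, $f_1(u)=u$, $g_1(w)=w$ and $\eps=1/10$. The admissible set is $[-1,1]^{2n}$. Let $T$ be the POVM element for the answer ``positive'', and put
\[
P=\Tr[T\rho(X)\otimes\sigma(Y)],\qquad z=\frac{X\cdot Y}n .
\]
The variable $x\cdot y/n$ has mean $z$ and variance at most $1/n=o(\Delta^2)$. Hence $P\le1/3+o(1)$ if $z=-2\Delta$, and $P\ge2/3-o(1)$ if $z\ge2\Delta$. We minimize
\[
\Phi=P+V+\frac\kappa{2n\Delta}\big(\|X\|_2^2+\|Y\|_2^2\big),\qquad V=\frac{e^{-2-z/\Delta}}{10},\quad \kappa=\frac{e^{-4}}{20}.
\]
At the point $X_i=-Y_i=\sqrt{2\Delta}$ we have $\Phi\le1/3+1/10+2\kappa+o(1)<1/2$. All three terms of $\Phi$ are nonnegative. At a minimizer, therefore,
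\[
z<2\Delta,\qquad 2\kappa<V<\frac12,\qquad \|X\|_2^2+\|Y\|_2^2\le\frac{n\Delta}\kappa=o(n).
\]
By Eq.~\eqref{eq:bad}, the projector of Proposition~\ref{prop:fisher} at this point has $\Tr\Pi\ge(0.9-o(1))n$.

The Hessian of $V$ is the sum of two matrices. One has off-diagonal blocks $-VI/(n\Delta)$ and zero diagonal blocks. The other is positive semidefinite, with trace at most $V(\|X\|_2^2+\|Y\|_2^2)/(n\Delta)^2=o(1)$. Equation~\eqref{eq:hessian} holds for the present $\Phi$ by the same argument, and $P$ is affine in each variable. We obtain
\[
\Tr[T\,\Xi_\Pi]\ge\frac{V\Tr\Pi}{n\Delta}-\frac\kappa\Delta-o(1)\ge\frac{0.8\,\kappa-o(1)}\Delta .
\]
Equation~\eqref{eq:fisher} with $S=T$ and $T^2\le I$ now gives $q/\log(n/q)=\Omega(\Delta^{-2})$, which is the claim. \qed

\section{Equality with small error}\label{sec:equality}

In this last section we prove Theorem~\ref{thm:eq}. Entropies are in bits, and $S$ denotes the von Neumann entropy.

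\emph{Lower bound.} For $r\ge1$ define
\begin{equation}
\Omega_r=2^{-n}\sum_{x\in\{0,1\}^n}(\rho_x\otimes\sigma_x)^{\otimes r}.
\end{equation}
Each half of $\Omega_{2r}$ has marginal $\Omega_r$, so
\begin{equation}\label{eq:MI}
2S(\Omega_r)-S(\Omega_{2r})=D(\Omega_{2r}\|\Omega_r\otimes\Omega_r).
\end{equation}
Match each of Alice's registers in either half with one of Bob's registers in the other half. This gives $2r$ disjoint pairs. Apply the referee's measurement to every pair, and let $k$ be the number of acceptances.

In the state $\Omega_{2r}$, all pairs come from equal strings, so $\E k\ge2r(1-\alpha)$. In the state $\Omega_r\otimes\Omega_r$, the halves come from independent uniform strings $x,x'$. Given $x\ne x'$, the tests are independent and each accepts with probability at most $2^{-L}$. Each of them thus contributes a factor of at most $2$ to the expectation of $2^{Lk}$. Writing $\E'$ for expectations in the second state, we find that, for $2rL\le n$,
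\[
\E'\,2^{Lk}\le4^r+2^{-n}2^{2rL}\le8^r .
\]

We use data processing and the classical inequality $D(P\|P')\ge\E_Pf-\log\E_{P'}2^f$, with $f=Lk$. They show that the right side of Eq.~\eqref{eq:MI} is at least $2r(1-\alpha)L-3r$. Dividing by $2r$,
\begin{equation}
\frac{S(\Omega_r)}r-\frac{S(\Omega_{2r})}{2r}\ge(1-\alpha)L-\frac32\qquad\text{whenever }2r\le\frac nL .
\end{equation}
Sum over $r=1,2,4,\dots,2^{j-1}$, where $j=\lfloor\log(n/L)\rfloor$. The left sides telescope to at most $S(\Omega_1)\le q$. This proves Eq.~\eqref{eq:eqfinite}. Taking $\alpha=\delta$ gives the lower bound in Eq.~\eqref{eq:eq}.

\emph{Upper bound.} We use the permutation test of Ref.~\cite{BCWW} with compressed messages. Fix $0<\eta<1$. By Hoeffding's inequality and a union bound, there are $2^n$ vectors $\psi_x\in\{\pm d^{-1/2}\}^d$, with $d=\Theta(n/\eta^2)$, such that $|\braket{\psi_x}{\psi_y}|\le\eta$ for $x\ne y$. Each sender transmits $N_0$ copies of the corresponding vector. The referee accepts if the $2N_0$ copies are found in their symmetric subspace.

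Equal strings are always accepted. Exactly $\binom{N_0}k^2(N_0!)^2$ permutations move $k$ copies from each side to the other. For squared overlap $c\le\eta^2$, the acceptance probability is therefore
\[
\binom{2N_0}{N_0}^{-1}\sum_k\binom{N_0}k^2c^k\le(2N_0+1)\Big(\frac{1+\eta}2\Big)^{2N_0}.
\]
This is at most $2^{-L}$ for some $N_0$ with $2N_0=(1+o(1))L/[1-\log(1+\eta)]$. Each message lies in a symmetric subspace of dimension $\binom{d+N_0-1}{N_0}$, and so takes at most $(1+o(1))N_0\log(n/L)$ qubits. Letting $\eta\to0$ after $n\to\infty$ gives the upper bound in Eq.~\eqref{eq:eq}. \qed

\end{document}
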